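# Risk-Pooled Diffusion: Exactly Absorbing Non-Gaussian Noise, and When No Algorithm Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can be trained without bias on samples with Gaussian noise, because that noise is a piece of the forward process. Li et al. (2025) paired noisy samples with *risk vectors* and showed that their risk-sensitive SDE is exact for no other noise. We show that this barrier disappears when the risks vary. If the entries have independent, bounded, known noise scales with a density, then *every* sub-Gaussian noise can be made *exactly* Gaussian by adding a second, risk-dependent noise. The resulting level is at most a constant times the sub-Gaussian norm, whatever the data and the dimension. For an arbitrary noise, we find the tail quantity that governs how early in the forward process the noisy samples can be used, with a lower bound against all algorithms. For general risk models we prove a dichotomy. Either a noisy sample is as good as a sample of some fixed forward marginal in every dimension, or every forward marginal needs exponentially many samples. When the risk is constant, only Gaussian noise is of the first kind.

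## 1 Introduction

**The Gaussian barrier.** A sample with Gaussian noise can be treated as a clean sample that has already diffused for a while (Daras et al., 2024; Li et al., 2025). Li et al. (2025) call the resulting match of marginals *perturbation stability*. They prove that their linear SDEs achieve it only for Gaussian noise, and they minimize a surrogate error otherwise. Adding a more elaborate independent noise does not help: by Cramér's theorem (Cramér, 1936), a sum of two independent variables is Gaussian only if both are. This leaves open whether non-Gaussian noise is an obstacle to one method or to learning itself.

**Pooling over risks.** Cramér's theorem applies if the marginals must match for each value of the risk. The training loss only needs them to match on average over the risks. Entries with different risks can therefore cancel each other's deviations from the Gaussian law. The difficulty is to make the cancellation exact, all the way into the tails, using only nonnegative densities and a risk distribution that we do not control.

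**Principled method: risk-pooled diffusion.** We first obtain the cancellation with signed densities, by solving a Bézout equation for moment generating functions. We then make the solution nonnegative by gluing together the solutions for different exponential tilts. The result is a single entrywise preprocessing step, after which the dataset carries exactly isotropic Gaussian noise. When the tails or the complex zeros of the noise rule out the signed solution, we use them to build data distributions that no algorithm can tell apart.

**Contributions.**

- Conceptually, we show that variation in risk is a resource. With continuous risks, exact stability is possible if and only if the noise is sub-Gaussian. For every other noise, we give upper and lower bounds in terms of the same tail quantity (Theorem 3.1).
- Technically, we give a necessary and sufficient condition for exact stability under an arbitrary risk model (Theorem 3.2). This extends Cramér's theorem to mixtures of convolutions.
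- Statistically, we characterize the risk models that allow dimension-free learning of a forward marginal. All other models need exponentially many samples (Theorem 3.3).

## 2 Preliminaries

### 2.1 Background of Diffusion Models

Let $p$ be the law of a clean sample $\mathbf x\in\mathbb R^D$. Up to a known rescaling, the forward marginals of the VE and VP SDEs (Song et al., 2021) are
$$p_\sigma=p*\mathcal N(\mathbf 0,\sigma^2\mathbf I),$$
where $\sigma$ increases with time. We index time by this *level* $\sigma$. A score model $\mathbf s_\theta(\cdot,\sigma)$ is trained to match $\nabla\ln p_\sigma$.

We write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density and $\mathrm{TV}\in[0,1]$ for total variation distance. The symbols $\gamma,\gamma',\boldsymbol\gamma$ denote standard Gaussians independent of everything else.

### 2.2 Problem Setup

A *risk model* is a known joint law $P$ of a risk $r$, in any standard Borel space, and a real noise $\epsilon$. A noisy sample is
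$$(\widetilde{\mathbf x},\mathbf r),\qquad \widetilde x_j=x_j+\epsilon_j,$$
where the pairs $(r_j,\epsilon_j)$ are i.i.d. from $P$ and independent of $\mathbf x$. Its law is denoted by $\widetilde p$. We assume nothing about $p$. The main example is a *scale family*: $\epsilon=r\xi$, where $r\sim\Pi$ and $\xi$ is independent of $r$.

**Remark 2.1.** Unlike Li et al. (2025), we use the law of the risks and their independence across entries. A single risk shared by a whole sample, or a risk that depends on $\mathbf x$, is outside our setup unless it is constant.

## 3 Method: Risk-pooled Diffusion

### 3.1 Basic Definitions

**Stability on average.** We allow any added noise that depends only on the risk.

**Definition 3.1 (Stabilizer).** Given a Markov kernel $r\mapsto\mu_r$, draw $\eta\sim\mu_r$ independently of $\epsilon$ given $r$. The kernel is a *stabilizer at level $\sigma$* if $\epsilon+\eta\sim\mathcal N(0,\sigma^2)$.

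Applying a stabilizer to each entry gives $\widetilde{\mathbf x}+\boldsymbol\eta\sim p_\sigma$ for every $D$ and $p$. Adding Gaussian noise gives a stabilizer at each higher level.

**Regularity of a risk model.** Let $M_r(z)=\mathbb E[e^{z\epsilon}\mid r]$ for $z\in\mathbb C$. Since $r$ is observed, we may replace $\epsilon$ by $\epsilon-m(r)$ for any measurable *centering* $m$.

**Definition 3.2 (Regular Models).** For $A\ge1$, a pair $(r,\epsilon)$ is *$A$-regular* if
$$\mathbb E\,e^{\epsilon^2/A}\le2,\tag{R1}$$
$$\mathbb E\,|M_r(z)|^2\ge e^{-A(1+|z|^2)}\quad\text{for all }z\in\mathbb C.\tag{R2}$$
A model $P$ is *regular* if it is $A$-regular for some $A$ after some centering.

Condition (R2) says quantitatively that the functions $M_r$ have no common complex zero. The next definition asks for the same property after every exponential tilt.

**Definition 3.3 (Uniformly Regular Models).** A model $P$ is *uniformly regular* with constant $A$ if (R1) holds after some centering and, for each $s\in\mathbb R$, there are measurable functions $m_s(r)$ and $0\le a_s(r)\le e^{A(1+s^2)}$ such that
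$$dP_s=a_s(r)\,e^{s(\epsilon-m_s(r))}\,dP$$
is a probability law under which $(r,\epsilon-m_s(r))$ is $A$-regular.

**Error measure: excess tail.** For a scale family, the relevant measure of instability turns out to depend only on the tails.

**Definition 3.4 (Excess Tail).** For $\xi$ with median zero and $b>0$,
$$\tau(b)=\sup_{a\ge0}\Big(\mathbb P(|\xi|>a)-2e^{-a^2/b^2}\Big)_+ .$$

The function $\tau$ is nonincreasing. It vanishes for large $b$ exactly when $\xi$ is sub-Gaussian.

### 3.2 Main Theory

We address three questions.

1. When the risks are continuous, which noises can be absorbed, and from which level on?
2. Which risk models have a stabilizer?
3. Which risk models allow dimension-free learning by any algorithm at all?

All proofs are in the appendices.

**Answer to the 1st question.** The following theorem makes no assumption on the shape of the noise. It may be discrete, skewed, or heavy-tailed.

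**Theorem 3.1 (Continuous Risks).** *Let $\Pi$ be a law on $[0,1]$ that is not singular with respect to Lebesgue measure. There is a constant $C$, depending only on $\Pi$, such that the following hold for $\epsilon=r\xi$, for every $\xi$ with median zero, every $\sigma>0$ and every $D$.*

*(a) If $\tau(\sigma/C)=0$, there is a stabilizer at level $\sigma$. In general, there is a kernel $\mu_r$, independent of $D$, such that for every $p$,*
$$\mathrm{TV}\big(\mathrm{Law}(\widetilde{\mathbf x}+\boldsymbol\eta),\,p_\sigma\big)\le D\,\tau(\sigma/C).$$

*(b) There are compactly supported laws $p,q$ on $\mathbb R^D$ with*
$$\mathrm{TV}(p_\sigma,q_\sigma)\ge0.98,\qquad \mathrm{TV}(\widetilde p,\widetilde q)\le4\exp\big(-D\,\tau(C\sigma)/C\big).$$

*Part (b) holds for every law $\Pi\ne\delta_0$ on $[0,1]$.*

**Remark 3.1.** Suppose an algorithm learns the forward marginal within total variation $0.4$, with probability $2/3$, under both $p$ and $q$. Then it distinguishes $p$ from $q$, so it needs at least $1/(3\,\mathrm{TV}(\widetilde p,\widetilde q))$ samples. Thus, up to constant factors in $\sigma$, the noise can be absorbed when $D\tau(\sigma)$ is small. Otherwise the sample complexity is at least exponential in $D\tau(\sigma)$.

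**Answer to the 2nd question.** Theorem 3.1(a) comes from a general characterization.

**Theorem 3.2 (Exact Stability).** *A risk model has a stabilizer at some level if and only if it is uniformly regular. If it is uniformly regular with constant $A$, the level can be chosen to depend only on $A$.*

**Answer to the 3rd question.** With unlimited computation, regularity is the exact dividing line.

**Theorem 3.3 (Dichotomy).** *Let $P$ be any risk model.*

*(a) If $P$ is regular, then for all $\sigma\ge\sigma_0(P)$ there are real functions $h_r$ with the following property. For every $D$, every $\mathbf x\in\mathbb R^D$ and every loss $\ell$ with $\mathbb E\,\ell(\mathbf x+\sigma\boldsymbol\gamma)^2<\infty$, the statistic*
$$\widetilde\ell(\widetilde{\mathbf x},\mathbf r)=\int\ell(\mathbf y)\prod_{j=1}^Dh_{r_j}(y_j-\widetilde x_j)\,d\mathbf y$$
*has the same mean as $\ell(\mathbf x+\sigma\boldsymbol\gamma)$ and no larger variance.*

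*(b) If $P$ is not regular, then for every $\sigma>0$ there are $c,R>0$ such that, for all large $D$, two laws $p,q$ on $[-R,R]^D$ satisfy*
$$\mathrm{TV}(p_\sigma,q_\sigma)\ge0.98,\qquad\mathrm{TV}(\widetilde p,\widetilde q)\le e^{-cD}.$$

If the risk is constant, regularity makes $M_r$ a zero-free entire function of order at most two. By Hadamard's factorization theorem it is the exponential of a quadratic. This extends the Gaussian barrier from linear SDEs to all algorithms.

**Corollary 3.1 (Constant Risk).** *If all entries have the same noise law, and it is neither Gaussian nor a point mass, then the conclusion of Theorem 3.3(b) holds.*

### 3.3 Optimization and Sampling

Given a stabilizer at level $\sigma_0$, a training step is as follows.

1. Draw a noisy sample $(\widetilde{\mathbf x},\mathbf r)$, and draw $\eta_j\sim\mu_{r_j}$ independently.
2. Choose $\sigma>\sigma_0$ and put $v=\sqrt{\sigma^2-\sigma_0^2}$.
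3. Take a gradient step on $\|\mathbf s_\theta(\widetilde{\mathbf x}+\boldsymbol\eta+v\boldsymbol\gamma,\sigma)+\boldsymbol\gamma/v\|^2$.

Since $\widetilde{\mathbf x}+\boldsymbol\eta\sim p_{\sigma_0}$, the denoising identity (Vincent, 2011) shows that the expected loss is $\mathbb E_{p_\sigma}\|\mathbf s_\theta-\nabla\ln p_\sigma\|^2$ plus a constant. Sampling uses the ordinary reverse SDE down to level $\sigma_0$. As with Gaussian noise, this loss does not train the lower levels.

Theorem 3.3(a) also gives a finite-sample guarantee. Take $N$ candidate densities $f_i$ for $p_\sigma$, and let $\ell$ range over the indicators of the sets $\{f_i>f_k\}$. Each $\widetilde\ell$ has second moment at most one. Hence medians of means estimate all these probabilities within $\alpha$, with probability $1-\delta$, from $O(\alpha^{-2}\ln(N/\delta))$ noisy samples. The minimum distance rule of Yatracos (1985) then has error at most $3\min_i\mathrm{TV}(f_i,p_\sigma)+2\alpha$, in every dimension.

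## 4 Related Work

**Similar setups.** Risk vectors and perturbation stability are due to Li et al. (2025). Daras et al. (2024; 2025a) study training under Gaussian noise. Daras et al. (2025b) use general low-quality samples at high levels, at the price of a bias. Delaigle & Meister (2008) pool heteroscedastic errors in density deconvolution.

**Turning one noise into another.** Lou et al. (2024) use signed kernels to reduce Laplace, Erlang and uniform location models approximately to Gaussian ones. For Laplace noise, their level is of order $\sqrt{\ln(1/\text{error})}$. Layered couplings (Wilson, 2000) write a Gaussian exactly as a mixture of uniform laws. Hegazy et al. (2024) write it as a mixture of shifted and scaled copies of a symmetric unimodal density, such as the Irwin–Hall density. These are the closest exact results, but their designer *chooses* the law of the scales. In Theorem 3.1 that law is prescribed, the noise is arbitrary, and there is a converse.

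**Borrowed tools.** Condition (R2) is the condition of Hörmander (1967) for Bézout equations, familiar from multichannel deconvolution (Berenstein & Yger, 1989; Casey & Walnut, 1994). Lemma A.2 is a version of his theorem, proved with a division formula in the style of Berndtsson (1983). That theory gives signed solutions, and Appendix B supplies the passage to probability densities. Our lower bounds use standard wiretap codes (Wyner, 1975; Csiszár & Körner, 1978), soft covering (Cuff, 2013), and the $\chi^2$ view of the less-noisy order (Makur & Polyanskiy, 2018). The new step is to identify exactly which noises admit such codes.

## 5 Worked Examples

**Pooling with clean entries.** Suppose 95% of the entries are clean and 5% have uniform noise on $[-1,1]$. At $\sigma=0.37$ we have $\varphi_\sigma\ge0.025$ on $[-1,1]$. Leave the noisy entries alone, and give the clean ones noise with density $(\varphi_\sigma-0.025\cdot\mathbf 1_{[-1,1]})/0.95$. This is a stabilizer. Theorem 3.1 shows that clean entries are unnecessary: it applies, for example, to $\epsilon=\pm r$ with $r$ uniform on $[0.99,1]$.

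**Heavy tails.** Comparing the two terms in Definition 3.4 gives the following orders.

| $\mathbb P(\lvert\xi\rvert>a)$ | $\tau(\sigma)$ for large $\sigma$ | Level at which $D\tau(\sigma)\approx1$ |
|---|---|---|
| sub-Gaussian | $0$ | $O(1)$ |
| $e^{-\Theta(a^\alpha)}$, $0<\alpha<2$ | $e^{-\Theta(\sigma^{2\alpha/(2-\alpha)})}$ | $(\ln D)^{1/\alpha-1/2}$ |
| $\Theta(a^{-\alpha})$ | $\Theta\big((\sigma^2\ln\sigma)^{-\alpha/2}\big)$ | $D^{1/\alpha}/\sqrt{\ln D}$ |

Cauchy noise is the main non-Gaussian example of Li et al. (2025). For it, with $0<\delta<1$, even the marginal at level $D^{1-\delta}$ needs $\exp(\Omega(D^\delta/\sqrt{\ln D}))$ samples in the worst case.

**Two risk values.** Between constant and continuous risks, the answer can be arithmetic.

**Proposition 5.1.** *Let $\xi$ be uniform on $[-1,1]$, and let $r$ take exactly the two values $1$ and $\alpha\in(0,1)$. If, for some $C$, $\mathrm{dist}(k\alpha,\mathbb Z)\ge e^{-Ck^2}$ for all integers $k\ge1$, then there is a stabilizer. Otherwise the conclusion of Theorem 3.3(b) holds.*

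So $\alpha=1/\sqrt2$ permits exact training, while $\alpha=1/2$ requires exponentially many samples.

## 6 Conclusion

Whether noise can be absorbed into a diffusion depends on the whole risk model. A constant risk requires Gaussian noise, while continuous risks require only sub-Gaussian noise. In both cases, no algorithm avoids exponential sample complexity when the requirement fails.

The results are theoretical. We have not optimized the constants or bounded the cost of tabulating the one-dimensional laws $\mu_r$. The lower bounds concern worst-case data, whose range may depend on $\sigma$. We also do not determine whether every regular model is uniformly regular.

## References

- Berenstein, C. A., Yger, A. (1989). Analytic Bezout identities. *Adv. Appl. Math.* 10.
- Berndtsson, B. (1983). A formula for interpolation and division in $\mathbb C^n$. *Math. Ann.* 263.
- Casey, S., Walnut, D. (1994). Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. *SIAM Review* 36.
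- Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41.
- Csiszár, I., Körner, J. (1978). Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory* 24.
- Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59.
- Daras, G., Dimakis, A., Daskalakis, C. (2024). Consistent diffusion meets Tweedie. *ICML*.
- Daras, G., Cherapanamjeri, Y., Daskalakis, C. (2025a). How much is a noisy image worth? *ICLR*. arXiv:2411.02780.
- Daras, G., et al. (2025b). Ambient Diffusion Omni: Training good models with bad data. arXiv:2506.10038.
- Delaigle, A., Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* 14.
- Hegazy, M., Leluc, R., Li, C. T., Dieuleveut, A. (2024). Compression with exact error distribution for federated learning. *AISTATS*. arXiv:2310.20682.
- Hörmander, L. (1967). Generators for some rings of analytic functions. *Bull. AMS* 73.
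- Levin, B. Ya. (1964). *Distribution of Zeros of Entire Functions*. AMS.
- Li, Y., Ruiz Luyten, M., van der Schaar, M. (2025). Risk-sensitive diffusion: Robustly optimizing diffusion models with noisy samples. *ICLR*. arXiv:2402.02081.
- Lou, M., Bresler, G., Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- Makur, A., Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 64.
- Song, Y., et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* 23.
- Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms. *Fields Inst. Commun.* 26.
- Wyner, A. D. (1975). The wire-tap channel. *Bell Syst. Tech. J.* 54.
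- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

# Appendix

## A Signed Stability for Regular Models

Throughout this section $(r,\epsilon)$ is $A$-regular, and $C,C_1,C_2,\dots$ depend only on $A$. Since $t|\epsilon|\le\epsilon^2/A+At^2/4$, the function $M_r$ is entire for almost every $r$, and
$$|M_r(z)|\le\mathbb E[e^{\epsilon^2/A}\mid r]\,e^{A|z|^2/4},\qquad \mathbb E|M_r(z)|^k\le2e^{Ak^2|z|^2/4}\quad(k\ge1).\tag{1}$$

### A.1 Bézout Identity

**Lemma A.1 (Reweighting).** *If $\chi(r)\in(0,1]$ and $\mathbb E\chi^{-1}\le2$, then $\mathbb E[\chi|M_r(z)|^2]\ge e^{-7A(1+|z|^2)}$.*

*Proof.* Hölder's inequality gives $(\mathbb E|M_r|^2)^3\le\mathbb E[\chi|M_r|^2]\cdot\mathbb E\chi^{-1}\cdot\mathbb E|M_r|^4$. Now apply (R2) and (1). ∎

**Lemma A.2 (Bézout Identity).** *There are entire functions $G_r$, measurable in $r$ and real on $\mathbb R$, such that for all $r$ and $z$,*
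$$\mathbb E[M_r(z)G_r(z)]=1,\qquad G_r(0)=1,\qquad|G_r(z)|\le e^{C(1+|z|^2)}.$$

*Proof.* Put $\chi(r)=1/\mathbb E[e^{\epsilon^2/A}\mid r]$, and take $G_r=1$ on the null set where $\chi=0$. The function
$$\Gamma(z,w)=\mathbb E[\chi M_r(z)M_r(w)]$$
is entire on $\mathbb C^2$, with modulus at most $2e^{A(|z|^2+|w|^2)/2}$. By Lemma A.1, $\Gamma(\zeta,\bar\zeta)\ge e^{-7A(1+|\zeta|^2)}$.

Let $W(z,\zeta)=\Gamma(z,\bar\zeta)/\Gamma(\zeta,\bar\zeta)$. Then $W(z,z)=1$, and
$$\partial_{\bar\zeta}W=\frac{\partial_2\Gamma(z,\bar\zeta)\,\Gamma(\zeta,\bar\zeta)-\Gamma(z,\bar\zeta)\,\partial_2\Gamma(\zeta,\bar\zeta)}{\Gamma(\zeta,\bar\zeta)^2}$$
vanishes at $z=\zeta$. So $V=\partial_{\bar\zeta}W/(z-\zeta)$ is entire in $z$. Cauchy's estimates and the maximum principle give
$$|W|,\,|V|\le e^{C_1(1+|z|^2+|\zeta|^2)}.$$

We have $|e^{L\bar\zeta(z-\zeta)}|\le e^{L(|z|^2-|\zeta|^2)/2}$. Choose $L=L(A)$ so large that the integrands below have Gaussian decay in $\zeta$. Apply the Cauchy–Pompeiu formula $f(z)=\frac1\pi\int_{\mathbb C}\frac{\partial_{\bar\zeta}f}{z-\zeta}\,d^2\zeta$ to $f(\zeta)=W(z,\zeta)^2e^{L\bar\zeta(z-\zeta)}$. This gives
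$$1=\frac1\pi\int_{\mathbb C}W\,(2V+LW)\,e^{L\bar\zeta(z-\zeta)}\,d^2\zeta .$$
Writing the first factor $W$ as an expectation, we obtain $\mathbb E[M_rG_r^\circ]=1$ for
$$G_r^\circ(z)=\frac1\pi\int_{\mathbb C}\frac{\chi(r)M_r(\bar\zeta)}{\Gamma(\zeta,\bar\zeta)}\,(2V+LW)\,e^{L\bar\zeta(z-\zeta)}\,d^2\zeta .$$
By (1), $\chi|M_r(\bar\zeta)|\le e^{A|\zeta|^2/4}$. Hence $G^\circ_r$ is entire and bounded by $e^{C_2(1+|z|^2)}$, uniformly in $r$. Averaging it with $\overline{G_r^\circ(\bar z)}$ makes it real on $\mathbb R$ and preserves these properties.

Finally, let $N(z)=\mathbb E[(1-G_r^\circ(0))M_r(z)]$, so that $N(0)=0$. Put
$$G_r=G_r^\circ\cdot(1-N)+1-G_r^\circ(0).$$
Then $G_r(0)=1$ and $\mathbb E[M_rG_r]=(1-N)+N=1$. The growth bound follows from (1). ∎

### A.2 Signed Kernel

**Lemma A.3 (Signed Stabilizer).** *There is $\lambda=\lambda(A)$, with $\lambda^2\ge45A$, such that for every $\sigma\ge\lambda$ there are real functions $h_r$ with*
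$$\int h_r=1,\qquad\mathbb E\,h_r(x-\epsilon)=\varphi_\sigma(x),\qquad\Big|\frac{h_r(x)}{\varphi_\sigma(x)}-1\Big|\le\frac1{20}e^{x^2/8\sigma^2}.$$

*Proof.* Define
$$h_r(x)=\varphi_\sigma(x)\,\mathbb E_\gamma\, G_r\Big(\frac{x/\sigma+i\gamma}{\sigma}\Big).$$
The Schwarz lemma gives $|G_r(z)-1|\le C_3|z|e^{C|z|^2}$. For $\sigma^2\ge16C$ and $t=x/\sigma$, it follows that
$$|h_r/\varphi_\sigma-1|\le C_4\sigma^{-1}(1+|t|)e^{t^2/16}\le C_5\sigma^{-1}e^{t^2/8}.$$
This is the third claim once $\sigma$ is large.

For real $z$, a Gaussian change of mean and the mean value property give
$$\int e^{zx}h_r(x)\,dx=e^{\sigma^2z^2/2}\,\mathbb E_{\gamma,\gamma'}\,G_r\Big(z+\frac{\gamma'+i\gamma}\sigma\Big)=e^{\sigma^2z^2/2}G_r(z).$$
Taking $z=0$ gives the first claim. Also, the continuous function $\mathbb E\,h_r(x-\epsilon)$ has two-sided Laplace transform $e^{\sigma^2z^2/2}\,\mathbb E[M_rG_r]=e^{\sigma^2z^2/2}$. Uniqueness of this transform gives the second claim. ∎

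### A.3 Proof of Theorem 3.3(a)

A centering only translates $h_r$, so assume that $(r,\epsilon)$ is $A$-regular. Take $h_r$ from Lemma A.3 and define $H:L^2(\varphi_\sigma)\to L^2(P)$ by
$$(H\ell)(r,\epsilon)=\int h_r(y-\epsilon)\,\ell(y)\,dy .$$
Using $\gamma\epsilon/\sigma\le\gamma^2/16+4\epsilon^2/\sigma^2$, its squared Hilbert–Schmidt norm satisfies
$$\begin{aligned}
\mathbb E\int\frac{h_r(y)^2}{\varphi_\sigma(y+\epsilon)}\,dy
&\le1.05^2\,\mathbb E\,e^{\gamma^2/4+\gamma\epsilon/\sigma+\epsilon^2/2\sigma^2}\\
&\le1.05^2\,\mathbb Ee^{5\gamma^2/16}\,\mathbb Ee^{9\epsilon^2/2\sigma^2}
\le1.05^2\sqrt{8/3}\;2^{1/10}<2 .
\end{aligned}$$
By Lemma A.3, $H1=1$ and $H$ preserves means. So $H$ is block diagonal with respect to constants and mean-zero functions. The constants contribute $1$ to the squared Hilbert–Schmidt norm, so the other block has norm less than $1$. Hence $H$ is a contraction.

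The tensor power $H^{\otimes D}$ is then also a contraction that preserves means. Applying it to $\ell(\mathbf x+\cdot)$ gives $\widetilde\ell$, which proves the claim. ∎

## B Exact Stability for General Risk Models

This section proves Theorem 3.2.

### B.1 Sufficient Condition

Let $P$ be uniformly regular with constant $A$, and center $\epsilon$ so that (R1) holds. Let $\lambda=\lambda(A)$ be as in Lemma A.3. All parameters below depend only on $A$.

**Step 1: a nonnegative near-solution for each tilt.** Fix $s$. Write $\mathbb E_s$ for expectation under $P_s$, and $\epsilon_s=\epsilon-m_s(r)$. Apply Lemma A.3 under $P_s$ at level $\lambda$ to get $h_{s,r}$. Since $\varphi_\lambda(x)e^{x^2/8\lambda^2}\le\sqrt2\,\varphi_{\sqrt2\lambda}(x)$, the function $k_{s,r}=h_{s,r}+\frac1{10}\varphi_{\sqrt2\lambda}$ satisfies $0\le k_{s,r}\le2\varphi_{\sqrt2\lambda}$. Moreover,
$$\mathbb E_s\,k_{s,r}(x-\epsilon_s)=\varphi_\lambda(x)+\tfrac1{10}(b_s*\varphi_\lambda)(x),\qquad b_s(u)=\mathbb E_s\,\varphi_\lambda(u-\epsilon_s).\tag{2}$$
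From $(u-\epsilon_s)^2\ge u^2/2-\epsilon_s^2$ and (R1), we get the uniform bound
$$b_s\le2\varphi_{\sqrt2\lambda}.\tag{3}$$

**Step 2: undoing the tilt.** Define nonnegative functions
$$k^\circ_{s,r}(x)=a_s(r)\,e^{-sx-s^2\lambda^2/2}\,k_{s,r}(x),\qquad g_{s,r}(x)=k^\circ_{s,r}\big(x-s\lambda^2+m_s(r)\big).$$
Multiply (2) by $e^{-sx-s^2\lambda^2/2}$. The left side becomes $\mathbb E\,k^\circ_{s,r}(x-\epsilon_s)$, with expectation under $P$. On the right side, use
$$e^{-sx-s^2\lambda^2/2}\varphi_\lambda(x-u)=e^{-su}\varphi_\lambda(x-u+s\lambda^2).$$
Replacing $x$ by $x-s\lambda^2$ gives
$$\mathbb E\,g_{s,r}(x-\epsilon)=\varphi_\lambda(x)+\frac1{10}\int e^{-su}b_s(u)\,\varphi_\lambda(x-u)\,du .\tag{4}$$
The bounds on $a_s$ and $k_{s,r}$ also give
$$\int g_{s,r}\le2e^{A+(A+\lambda^2/2)s^2}.\tag{5}$$

**Step 3: gluing the tilts.** At position $t$ we use the tilt $s(t)=\lfloor t\rfloor/\kappa^2$, which nearly matches the logarithmic slope of a wide Gaussian $\varphi_\kappa$. Only countably many tilts occur, so everything is measurable. Define the positive operator
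$$(Tw)(t')=\frac1{10}\int w(t)\,e^{-s(t)(t'-t)}\,b_{s(t)}(t'-t)\,dt .$$
With $u=t'-t$, we have $\varphi_\kappa(t)/\varphi_\kappa(t')=e^{tu/\kappa^2+u^2/2\kappa^2}$. Hence, by (3),
$$\frac{T\varphi_\kappa}{\varphi_\kappa}\le\frac15\int e^{(|u|+u^2/2)/\kappa^2}\varphi_{\sqrt2\lambda}(u)\,du\le\frac12$$
for large $\kappa$. The series $w=\sum_{n\ge0}(-T)^n\varphi_\kappa$ therefore converges, and
$$0\le w\le2\varphi_\kappa,\qquad w+Tw=\varphi_\kappa .$$

Put $\nu_r(x)=\int w(t)\,g_{s(t),r}(x-t)\,dt\ge0$. By (4),
$$\mathbb E\,\nu_r(\cdot-\epsilon)=(w+Tw)*\varphi_\lambda=\varphi_{\sigma_1},\qquad\sigma_1^2=\kappa^2+\lambda^2 .$$
Since $|s(t)|\le(|t|+1)/\kappa^2$, the bound (5) is integrable against $\varphi_\kappa(t)$ for large $\kappa$. So the masses $n(r)=\int\nu_r$ are at most some $N=N(A)\ge1$. They also satisfy $\mathbb E\,n(r)=1$.

**Step 4: making every mass equal to one.** Put $\theta=1/(2N)$, $c(r)=1-\theta n(r)\in[\frac12,1]$ and $\beta=1-\theta/2$. For $v>0$,
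$$\sup_x\frac{\varphi_{\beta v}(x-\epsilon)}{\varphi_v(x)}=\frac1\beta\exp\frac{\epsilon^2}{2(1-\beta^2)v^2}.$$
By (R1), Jensen's inequality and $\mathbb E\,c=1-\theta$,
$$\frac{\mathbb E[c(r)\varphi_{\beta v}(x-\epsilon)]}{\varphi_v(x)}\le\frac{2^{A/(2(1-\beta^2)v^2)}-\theta}{\beta}\le1$$
for large $v$. Thus
$$\psi=\theta^{-1}\big(\varphi_v-\mathbb E[c(r)\varphi_{\beta v}(\cdot-\epsilon)]\big)$$
is a probability density. Define
$$\mu_r=\theta\,\nu_r*\psi+c(r)\,\varphi_{\beta v}*\varphi_{\sigma_1}.$$
This function is nonnegative and has mass $\theta n(r)+c(r)=1$. Finally,
$$\mathbb E\,\mu_r(\cdot-\epsilon)=\varphi_{\sigma_1}*\big(\theta\psi+\mathbb E[c(r)\varphi_{\beta v}(\cdot-\epsilon)]\big)=\varphi_{\sigma_1}*\varphi_v .$$
So $\mu_r$ is a stabilizer at level $\sqrt{\sigma_1^2+v^2}$. ∎

### B.2 Necessary Condition

Suppose there is a stabilizer at level $\sigma$. Fix $s$, and tilt the law of $(r,\epsilon,\eta)$ by $e^{s(\epsilon+\eta)-\sigma^2s^2/2}$. Call the tilted law $Q$. Under $Q$, the variables $\epsilon$ and $\eta$ remain independent given $r$, and
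$$Z=\epsilon+\eta-\sigma^2s\sim\mathcal N(0,\sigma^2).$$
Independent variables with an integrable sum are integrable. So we may define $m=\mathbb E_Q[\epsilon\mid r]$, $n=\mathbb E_Q[\eta\mid r]$ and $\Delta=m+n-\sigma^2s$.

**Regularity under $Q$.** The variables $\Delta$, $\epsilon-m+\Delta$ and $\eta-n+\Delta$ are the conditional means of $Z$ given $r$, $(r,\epsilon)$ and $(r,\eta)$. By Jensen's inequality, each of them, say $X$, satisfies
$$\mathbb E_Qe^{X^2/4\sigma^2}\le\sqrt2,\qquad\mathbb E_Qe^{tX}\le e^{\sigma^2t^2/2}.$$
Cauchy–Schwarz then gives $\mathbb E_Qe^{(\epsilon-m)^2/16\sigma^2}\le\sqrt2$. Conditional independence gives
$$e^{\sigma^2z^2/2}=\mathbb E_Q\Big[\mathbb E_Q[e^{z(\epsilon-m)}\mid r]\;\mathbb E_Q[e^{z(\eta-n+\Delta)}\mid r]\Big].$$
By Cauchy–Schwarz again, $\mathbb E_Q\big|\mathbb E_Q[e^{z(\epsilon-m)}\mid r]\big|^2\ge e^{-3\sigma^2|z|^2}$. So $(r,\epsilon-m)$ is $A_1$-regular under $Q$, with $A_1=\max(1,16\sigma^2)$. The case $s=0$ gives (R1) for $P$.

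**Bounding the weight.** The $(r,\epsilon)$-marginal of $Q$ has density $a(r)e^{s(\epsilon-m)}$ with respect to $P$, where
$$a=\mathbb E[e^{s\eta}\mid r]\,e^{sm-\sigma^2s^2/2}.$$
Since $1/\mathbb E[e^{s\eta}\mid r]=\mathbb E_Q[e^{-s\eta}\mid r]\ge e^{-sn}$, we have $a\le e^{s\Delta+\sigma^2s^2/2}$.

Let $\chi=e^{-\Delta^2/4\sigma^2}$, so that $\mathbb E_Q\chi^{-1}\le\sqrt2$ and $\mathbb E_Q\chi\ge1/\sqrt2$. Take $m_s=m$ and
$$a_s=a\chi/\mathbb E_Q\chi\le\sqrt2\,e^{3\sigma^2s^2/2}.$$
This reweighting multiplies the left side of (R1) by at most $\sqrt2$, and Lemma A.1 gives (R2) with constant $7A_1$. Hence $P$ is uniformly regular with constant $7A_1$. ∎

## C Stability for Continuous Risks

We use Cartan's minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $\Phi$ be entire with $\Phi(0)=1$, and let $R>0$ and $0<\delta\le1$. Then, outside discs whose radii sum to at most $4\delta R$,
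$$\ln|\Phi(\zeta)|\ge-\Big(2+\ln\frac{3e}{2\delta}\Big)\ln\max_{|w|=2eR}|\Phi(w)|\qquad(|\zeta|\le R).$$
Taking $\delta=\theta/8$ gives the form we need.

**(C)** If also $|\Phi(\zeta)|\le e^{K|\zeta|^2}$ and $0<\theta\le1$, then on any line, the points with $|\zeta|\le R$ and $|\Phi(\zeta)|<e^{-C(K,\theta)R^2}$ have total length at most $\theta R$.

### C.1 Uniform Regularity

**Proposition C.1.** *Let $\Pi$ be a nonsingular law on $[0,1]$. Suppose $\mathbb E\xi=0$ and $M(u)=\mathbb Ee^{u\xi}\le e^{u^2}$ for all real $u$. Then $\epsilon=r\xi$ is uniformly regular, with a constant depending only on $\Pi$.*

*Proof.* Choose $c_0>0$ and a Borel set $E\subset[0,1]$ of length $e_0>0$ on which $\Pi$ dominates $c_0$ times Lebesgue measure. We use two elementary facts.

- If $\mathbb Ee^{uX}\le e^{Ku^2}$ for all $u$, then $\mathbb Ee^{X^2/8K}=\mathbb Ee^{\gamma X/(2\sqrt K)}\le\sqrt2$. In particular, $P$ satisfies (R1).
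- If $f$ is convex and $0\le f(v)\le Kv^2$, then $|f'(v)|\le4K|v|$. In particular, $\Lambda=\ln M$ satisfies $|\Lambda'(u)|\le4|u|$.

**Step 1: most tilts are sub-Gaussian.** Put $K=192/e_0$. Call $u$ *good* if
$$\Lambda_u(v):=\Lambda(u+v)-\Lambda(u)-v\Lambda'(u)\le Kv^2\quad\text{for all }v\in\mathbb R.$$
We claim that $E_s=\{r\in E: rs\text{ is good}\}$ has length at least $e_0/2$. This is clear for $s=0$, so let $s\neq0$ and $|u|\le|s|$.

For $|v|\ge|s|$, we have $\Lambda_u(v)\le8v^2$. For $|v|\le|s|$, we have $\Lambda_u(v)\le2v^2f^*(u)$, where $f^*$ is the centered Hardy–Littlewood maximal function of $f=\Lambda''\mathbf 1_{[-2|s|,2|s|]}$. Since $\int f\le16|s|$, the weak type inequality gives $|\{f^*>K/2\}|\le96|s|/K=e_0|s|/2$. This proves the claim.

Define $P_s$ by drawing $r$ uniformly from $E_s$ and tilting the conditional law of $\epsilon$ by $e^{s\epsilon}$. Take $m_s(r)=r\Lambda'(rs)$. The corresponding weight satisfies
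$$a_s(r)\le\frac2{c_0e_0}e^{rs\Lambda'(rs)-\Lambda(rs)}\le\frac2{c_0e_0}e^{4s^2}.$$
Under $P_s$, the conditional moment generating function of $\epsilon-m_s(r)$ is
$$F_r(z)=\frac{M(r(s+z))}{M(rs)}\,e^{-rz\Lambda'(rs)}.$$
For real $z$ this equals $e^{\Lambda_{rs}(rz)}\le e^{Kz^2}$, which gives (R1).

It remains to prove (R2). Fix $z\in\mathbb C$ and put $T=1+|z|$. It suffices to show that $|F_r(z)|\ge e^{-CT^2}$ on at least a quarter of $E_s$, with $C$ depending only on $e_0$.

**Step 2: the case $|s|\le2T$.** Apply (C) to $M$, with $R=|s+z|\le3T$ and $\theta=e_0/4$. It gives $|M(r(s+z))|\ge e^{-CT^2}$ on at least half of $E_s$. (If $s+z=0$, this is trivial.) The product of the other factors of $F_r(z)$ has modulus at least $e^{-s^2-4|z||s|}\ge e^{-12T^2}$.

**Step 3: the case $|s|>2T$.** Split $[0,1]$ into $\lceil|s|/T\rceil$ intervals of equal length $l$, so that $T/(2|s|)\le l\le T/|s|$. Call an interval $I$ *dense* if $|E_s\cap I|\ge e_0l/4$. The dense intervals contain at least half of $E_s$.

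In a dense interval $I$, pick $r_*\in E_s\cap I$ and put $u=r_*s$. The function
$$\Phi(\zeta)=M(u+\zeta)\,e^{-\zeta\Lambda'(u)}/M(u)$$
satisfies $\Phi(0)=1$ and $|\Phi(\zeta)|\le\Phi(\operatorname{Re}\zeta)\le e^{K|\zeta|^2}$. For $r\in I$, let $v=(r-r_*)s$ and $\zeta(r)=v+rz$. Then $|v|\le T$, $|\zeta(r)|\le2T$, and
$$F_r(z)=\frac{\Phi(\zeta(r))}{\Phi(v)}\,e^{-rz\Lambda_u'(v)},\qquad\text{so}\qquad|F_r(z)|\ge|\Phi(\zeta(r))|\,e^{-5KT^2}.$$

The point $\zeta(r)$ moves along a line with speed $|s+z|\ge|s|/2$. Apply (C) with $R=2T$ and $\theta=e_0/64$. The exceptional $r\in I$ have length at most $4\theta T/|s|\le e_0l/8$, which is at most half of $|E_s\cap I|$. Summing over the dense intervals proves (R2). ∎

### C.2 Proof of Theorem 3.1(a)

Suppose $\mathbb P(|\xi|>a)\le2e^{-a^2/b^2}$ for all $a$. The standard equivalence of sub-Gaussian conditions gives $\mathbb Ee^{u(\xi-\mathbb E\xi)}\le e^{C_0b^2u^2}$, with $C_0$ absolute. After centering by $r\,\mathbb E\xi$ and rescaling, Proposition C.1 and Theorem 3.2 give a stabilizer at level $Cb$, where $C$ depends only on $\Pi$.

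For general $\xi$, put $b=\sigma/C$. Let $\xi'$ equal $\xi$, except that it is set to zero on an event of probability $\tau(b)$ on which $|\xi|$ is largest. Ties are broken at random. Then
$$\mathbb P(|\xi'|>a)=\big(\mathbb P(|\xi|>a)-\tau(b)\big)_+\le2e^{-a^2/b^2}.$$
Use the stabilizer of $r\xi'$ at level $\sigma$. The two noise vectors differ with probability at most $D\tau(b)$, which proves the bound. ∎

## D Lower Bounds for All Algorithms

### D.1 Obstruction from Tails

**Lemma D.1.** *Let $\epsilon'$ be a conditionally independent copy of $\epsilon$ given $r$. Let $d>0$ and $u=\mathbb P(|\epsilon-\epsilon'|>d)$, and suppose that*
$$e^{-d^2/128\sigma^2}\le10^{-6}u^2.\tag{6}$$
*Then there is $R$ such that, for every $D$, two laws $p,q$ on $[-R,R]^D$ satisfy $\mathrm{TV}(p_\sigma,q_\sigma)\ge0.98$ and $\mathrm{TV}(\widetilde p,\widetilde q)\le4e^{-uD/56}$.*

*Proof.* Put $\beta=u/8$. If $\beta D\le8$, the second bound exceeds one, and two distant point masses suffice. So assume $\beta D>8$.

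**Step 1: one entry.** Let $X$ be uniform on the union $S$ of the cells $[kd,(k+\frac34)d]$, $1\le k\le L$. Colour the cells with independent fair bits, and put $X'=X+\epsilon-\epsilon'$. Let $\mathcal A$ be the event that $X'\in S$ and that $X,X'$ have different colours.

A periodic set of density $\frac34$ meets each of its translates in density at least $\frac12$. So for each fixed shift $t$, we have $\liminf_{L}\mathbb P(X+t\in S)\ge\frac23$. If $|t|>d$, then $X$ and $X+t$ cannot lie in the same cell. By Fatou's lemma, we can fix $L$ and a colouring with $\mathbb P(\mathcal A)\ge u/4$.

On $\mathcal A$, the involution $(X,\epsilon,\epsilon')\mapsto(X',\epsilon',\epsilon)$ preserves the measure and the observation $(X+\epsilon,r)$, and it flips the colour. So every guess of the colour from the observation errs with probability at least $\beta$. Let $P_0,P_1$ be the laws of $X$ given its colour. The Bayes error is at most $\int\min(d\widetilde P_0,d\widetilde P_1)$, so these two noisy laws share a component of mass $\beta$. The observation can therefore be simulated from the colour after erasing it with probability $\beta$.

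From $X+\sigma\gamma$, the nearest cell gives the wrong colour with probability at most
$$\mathbb P(|\sigma\gamma|\ge d/8)\le e^{-d^2/128\sigma^2}\le w/100,\qquad w:=\beta^2/128,$$
where the last step uses (6).

**Step 2: coset coding.** Let $m=\lfloor\beta D/2\rfloor>\beta D/4$, and draw $H\in\mathbb F_2^{m\times D}$ uniformly. Let $J$ be the random set of erased positions. The columns indexed by $J$ fail to span $\mathbb F_2^m$ with probability at most
$$\mathbb E\,2^{m-|J|}=2^m(1-\beta/2)^D\le e^{-\beta D/7}.$$
Fix an $H$ that achieves this bound. It is necessarily surjective.

The binary entropy of $t$ is at most $2\sqrt t$, so at most $2^{\beta D/4}<2^m$ words have weight at most $2wD$. Hence some coset of $\ker H$ has Hamming distance greater than $2wD$ from $\ker H$. Define $p$ by drawing a word $\mathbf c$ uniformly from $\ker H$ and then drawing $x_j\sim P_{c_j}$ independently. Define $q$ in the same way from that coset.

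When the erased columns span, the unerased bits are uniform under both laws. So $\mathrm{TV}(\widetilde p,\widetilde q)\le e^{-\beta D/7}$. At level $\sigma$, Markov's inequality shows that at most $wD$ colours are misread, with probability at least $0.99$. On that event the coset is identified, so $\mathrm{TV}(p_\sigma,q_\sigma)\ge0.98$. ∎

**Proof of Theorem 3.1(b).** Choose $r_0>0$ with $\rho=\Pi([r_0,1])>0$. If $\tau(C\sigma)=0$, two distant point masses suffice. Otherwise choose $a>0$ such that
$$t:=\mathbb P(|\xi|>a)\ge2e^{-a^2/(C\sigma)^2}+\tau(C\sigma)/2 .$$
Take $d=r_0a$. Since $\xi$ has median zero, $u\ge\rho t/2$. With $k=r_0^2C^2/128\ge2$,
$$e^{-d^2/128\sigma^2}\le(t/2)^k\le2^{2-k}u^2/\rho^2 .$$
So (6) holds when $C$ is large in terms of $\Pi$. Apply Lemma D.1 and use $u\ge\rho\,\tau(C\sigma)/4$. ∎

### D.2 Obstruction from Complex Zeros

**Lemma D.2.** *Suppose that $\epsilon$ has conditional median zero and satisfies (R1). Suppose also that $\mathbb E|M_r(z)|^2<\frac12e^{-\sigma^2|z|^2}$ for some $z\in\mathbb C$. Then the conclusion of Theorem 3.3(b) holds at level $\sigma$.*

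*Proof.* **Step 1: a feature that Gaussian noise preserves better.** Put $s=\operatorname{Re}z$. Let $X$ have density $e^{-2sx}/N_L$ on $[-L,L]$, and let $f(x)=e^{(2s-z)x}$. Write $Y=(X+\epsilon,r)$ and $Z=X+\sigma\gamma$. Bayes' rule gives, with $0/0=0$,
$$N_L\,\mathbb E\big|\mathbb E[f(X)\mid Y]\big|^2=\mathbb E\int\frac{\big|\mathbb E[e^{z\epsilon}\mathbf 1_{|y-\epsilon|\le L}\mid r]\big|^2}{\mathbb E[e^{2s\epsilon}\mathbf 1_{|y-\epsilon|\le L}\mid r]}\,dy .$$
By Cauchy–Schwarz, the integrand is at most $\mathbb P(|y-\epsilon|\le L\mid r)\le1$. In particular, the region $|y|>L$ contributes at most $\mathbb E|\epsilon|$. Substituting $y=Lt$ and using dominated convergence,
$$\lim_{L\to\infty}\frac{N_L}{2L}\,\mathbb E\big|\mathbb E[f(X)\mid Y]\big|^2=\mathbb E\frac{|M_r(z)|^2}{M_r(2s)}\le2\,\mathbb E|M_r(z)|^2 .$$
The inequality holds because a zero median gives $M_r(2s)\ge\frac12$.

The same limit for $Z$ equals $e^{-\sigma^2|z|^2}$, which is strictly larger. Fix a large $L$. Passing to the real or imaginary part of $f$ and subtracting its mean, we obtain a bounded real $f$ with $\mathbb Ef(X)=0$ and
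$$\mathbb E\big(\mathbb E[f(X)\mid Y]\big)^2<\mathbb E\big(\mathbb E[f(X)\mid Z]\big)^2 .$$

Let $U$ be a uniform sign. Given $U$, let the input have density $1+U\delta f$ relative to the law of $X$. For $O\in\{Y,Z\}$, the information density is $\ln(1+U\delta\,\mathbb E[f(X)\mid O])$. It is bounded for small $\delta$, and its mean is
$$I_O=\tfrac12\delta^2\,\mathbb E\big(\mathbb E[f(X)\mid O]\big)^2+o(\delta^2).$$
Fix a small $\delta$ and numbers $I_Y<a<b<a'<I_Z$.

**Step 2: random coding.** Draw two independent codebooks, each with $N=\lceil e^{bD}\rceil$ independent uniform words of $\{\pm1\}^D$. Define $p$ by choosing a word $\mathbf c$ uniformly from the first codebook and drawing the entries independently with relative densities $1+c_j\delta f$. Define $q$ from the second codebook.

Let $\iota_O(\mathbf c,\cdot)$ be the sum of the $D$ information densities. Let $Q_O$ be the $D$-fold product of the law of $O$. The density of $\widetilde p$ relative to $Q_Y$ is $N^{-1}\sum_{\mathbf c}e^{\iota_Y(\mathbf c,\cdot)}$. Split each term according to whether $\iota_Y\le aD$. The average of the truncated terms has variance at most $e^{aD}/N$, so
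$$\mathbb E\,\mathrm{TV}(\widetilde p,Q_Y)\le\mathbb P(\iota_Y>aD)+\tfrac12\sqrt{e^{aD}/N}.$$
Here the probability refers to a uniform word and its output. The same bound holds for $\widetilde q$.

Let $B$ be the set of Gaussian outputs at which $\iota_Z(\mathbf c,\cdot)>a'D$ for some word of the first codebook. Then
$$\mathbb E\,p_\sigma(B^c)\le\mathbb P(\iota_Z\le a'D),\qquad\mathbb E\,q_\sigma(B)=\mathbb E\,Q_Z(B)\le Ne^{-a'D}.$$
By Hoeffding's inequality and the choice of $a,b,a'$, all four expectations are exponentially small in $D$. Some pair of codebooks therefore makes the sum of the four quantities exponentially small. This proves the lemma with $R=L$. ∎

**Proof of Theorem 3.3(b).** Fix $\sigma$, and center $\epsilon$ at a conditional median. If (6) holds for some $d$, apply Lemma D.1. Otherwise, for all $d>0$,
$$\mathbb P(|\epsilon|>d)\le2\,\mathbb P(|\epsilon-\epsilon'|>d)\le2000\,e^{-d^2/256\sigma^2}.$$
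Then (R1) holds for all large $A$. Since $P$ is not regular, (R2) fails for all large $A$. Taking $A\ge\max(1,\sigma^2)$ large gives the hypothesis of Lemma D.2. ∎

## E Uniform Noise with Two Risk Values

**Proof of Proposition 5.1.** Here $M_r(z)=M(rz)$ with $M(w)=\sinh(w)/w$. At $z=i\pi k$, we have $M_1(z)=0$ and $|M_\alpha(z)|\le\mathrm{dist}(k\alpha,\mathbb Z)/\alpha$. A centering does not change these moduli. So regularity implies the stated condition on $\alpha$. If the condition fails, Theorem 3.3(b) applies.

Conversely, assume the condition. Take $m_s=0$ and $a_s(r)=1/M(rs)\le1$. Since $|\epsilon|\le1$, (R1) holds uniformly. From $|\sinh w|^2=\sinh^2(\operatorname{Re}w)+\sin^2(\operatorname{Im}w)$, there are absolute constants $c,C'$ such that
$$|M(w)|\ge\frac{c\,e^{|\operatorname{Re}w|}}{1+|w|}\min\big\{1,\mathrm{dist}(\operatorname{Im}w,\pi\mathbb Z\setminus\{0\})\big\},\qquad M(t)\le\frac{C'e^{|t|}}{1+|t|}\quad(t\in\mathbb R).$$
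Put $d_r=\mathrm{dist}(r\operatorname{Im}z,\pi\mathbb Z\setminus\{0\})$. Uniformly in $s$, the tilted moment generating functions satisfy
$$\frac{|M(r(s+z))|}{M(rs)}\ge\frac{c\,e^{-|z|}}{C'(1+|z|)}\min(1,d_r).$$
If $d_1\ge1$, this already gives (R2) at $z$. Otherwise $|\operatorname{Im}z-\pi k|=d_1$ for some integer $k$ with $1\le|k|\le1+|z|$, and
$$d_1+d_\alpha\ge\pi\,\mathrm{dist}(k\alpha,\mathbb Z)\ge e^{-C(1+|z|)^2}.$$
Both risks have positive probability, so (R2) holds uniformly in $s$. Theorem 3.2 gives a stabilizer. ∎
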